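# Separating Kernels on Function Spaces: Abel Kernels on Convex Classes in $L_p$

Claude

*Autonomous unpublished manuscript*

Spectral support estimators are known to be consistent when the kernel is separating. We determine when this holds for functional data and the Abel kernel $e^{-\gamma\|x-y\|_p}$, $1\le p\le2$. The input space is any compact convex subset of $L_p$ such that the span of its differences contains the smooth compactly supported functions. For $p=1$, the kernel is separating if and only if the class is learnable by interpolation at random points. For $1<p<2$, it is separating if and only if the class is learnable or an associated Gaussian process is bounded on it. For $p=2$, only the Gaussian condition matters. On Sobolev balls we deduce the exact smoothness threshold for universal consistency of the estimators with Lipschitz filters and the standard parameter choice.

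**Keywords: support estimation, separating kernels, functional data, learnability, generic chaining**

## 1. INTRODUCTION

Spectral support estimators, which originate in Kernel PCA for novelty detection [3], accept a point when its feature vector is close to the subspace generated by the data. De Vito et al. [2] and Rudi et al. [1] proved that they are consistent under the *separating condition*: for every closed set and every point outside it, some function in the feature space vanishes on the set and not at the point.

Rudi et al. [1] note that the theory applies on any compact metric space. However, their examples of separating kernels, among them the Abel kernel and the $\ell_1$-kernel, are defined on $\mathbb R^d$. When each observation is a curve or an image, these two kernels become the cases $p=2$ and $p=1$ of

$$K(x,y)=e^{-\gamma\|x-y\|_p},\qquad x,y\in L_p. \tag{1}$$

For $p\geq1$, this function is positive definite exactly when $p\le2$ [4]. It is then universal on every compact set [5, 6]. We show that the separating condition is much more restrictive, and we characterize it.

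Sections 2 and 3 fix the setting, section 4 contains the theorems, and section 5 discusses their scope. The technical results are proved in the Appendix.

### 1.1. Sketch of the Main Result and Previous Works

Two properties of a compact class $\mathcal D\subset L_p$ are involved. Precise definitions are in section 2.3.

**(L)** Every target in $\mathcal D$ is learned by interpolation. After finitely many noiseless observations at random points, all members of $\mathcal D$ that fit the data accurately enough are close to the target.

**(G)** The Gaussian process with $\mathbb E(B_x-B_y)^2=\|x-y\|_p^p$ is bounded on $\mathcal D$.

If $\mathcal D$ is convex and the span of its differences contains the test functions, Theorem 2 gives the following classification for every $\gamma>0$.

| Exponent | $K$ is separating on $\mathcal D$ if and only if |
|---|---|
| $p=1$ | (L) |
| $1<p<2$ | (L) or (G) |
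| $p=2$ | (G) |

Thus, for $p=1$, the hypothesis needed to learn supports inside a function class is equivalent to supervised learnability of the class itself. The main contribution is the necessity for $p<2$.

The closest earlier results on separation are the sufficient conditions on $\mathbb R^d$ in De Vito et al. [2]. In infinite dimension, Lévy discovered that Brownian motion indexed by a Hilbert space is determined by its values on a ball [7, 8]. Related results concern the Hilbert sphere [9] and sequence spaces [10]. Our case $p=2$ is a version of this determinism for compact sets. For $p=1$, a precedent is the theorem of Parthasarathy and Sunder [11] that the exponentials of indicator functions are total in Fock space.

Several ingredients are borrowed. Condition (L) is a pointwise form of the shrinking width property [12]. Lemma 1 follows the idea, due to Talagrand [13], that the failure of a uniform law produces shattering. Proposition 2 rests on Gordon's theorem [14]. Lemma 6 is a propagation step of the kind used by Bang and Beurling for quasi-analytic functions [15, 16], and we combine it with generic chaining [17].

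## 2. MATHEMATICAL ASSUMPTIONS

Let $\Omega\subset\mathbb R^q$ be bounded and open, and let $L_p=L_p(\Omega;\mathbb R)$ with $1\le p\le2$. We write $\|\cdot\|$ for its norm and $\mathsf B(y,\eta)$ for its closed balls. Hilbert norms are written $|\cdot|$. The constant $c$ may change from line to line.

### 2.1. Statistical Model

The data $X_1,\dots,X_n$ are independent, with law $P$ on a compact set $\mathcal D\subset L_p$. The goal is to recover the support $C$ of $P$ in the Hausdorff distance $\mathrm d_H$.

We call a convex set $C$ *full* if $C_c^\infty(\Omega)\subset\operatorname{span}(C-C)$. Sobolev, Besov and Hölder balls are full.

### 2.2. Feature Map and Separating Condition

Let $j:\mathbb R\to\mathcal V$ be fractional Brownian motion with Hurst index $p/2$, viewed as a curve in the real Hilbert space it spans. Thus $j(0)=0$ and $|j(t)-j(t')|^2=|t-t'|^p$. Set $\mathcal K=L_2(\Omega;\mathcal V)$, $Jy=j\circ y$, and

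$$d(x,y)=|Jx-Jy|=\|x-y\|^{p/2}.$$

In $\mathfrak F=\bigoplus_{n\geq0}\mathcal K^{\otimes n}$ define

$$\operatorname{Exp}v=\bigoplus_n\frac{v^{\otimes n}}{\sqrt{n!}},\qquad \Phi_\lambda(y)=e^{-\lambda\|y\|^p}\operatorname{Exp}(\sqrt{2\lambda}\,Jy).$$

Then $\langle\Phi_\lambda(x),\Phi_\lambda(y)\rangle=e^{-\lambda\|x-y\|^p}=:K_\lambda(x,y)$.

We have $K=\int K_\lambda\,d\rho(\lambda)$ for a probability measure $\rho$. If $p=1$, it is the Dirac mass at $\gamma$. If $p>1$, it is a one-sided stable law of index $1/p$, whose density is continuous, positive, and of order $\lambda^{-1-1/p}$ at infinity [18]. In particular, this density is at least $c\lambda^{-2}$ on $[1,\infty)$, and $\int\lambda^{1/3}d\rho<\infty$.

The feature map is $\Phi(y)=(\Phi_\lambda(y))_\lambda\in L_2(\rho;\mathfrak F)$, and $\mathcal H$ is the closed span of its range. An element $f=(f_\lambda)_\lambda$ defines the function $f(y)=\langle f,\Phi(y)\rangle$.

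We say that $K$ *separates* $x$ from $C$ if some $f\in\mathcal H$ vanishes on $C$ and not at $x$. It is *separating on* $\mathcal D$ if this holds for all closed $C\subset\mathcal D$ and all $x\in\mathcal D\setminus C$.

### 2.3. Sampling Hull and Gaussian Condition

For a compact set $C$, a function $x$ and $u\in\Omega^k$, put

$$\Delta_k(u)=\inf_y\max_{i\le k}|y(u_i)-x(u_i)|,$$

where $y$ runs over a countable dense subset of $C$. Up to null sets, $\Delta_k$ does not depend on this subset or on the representatives, because convergence in $L_p$ gives almost everywhere convergence along a subsequence.

The *sampling hull* $\widetilde C$ is the set of $x\in L_p$ such that $\Delta_k=0$ almost everywhere for every $k$. If $x\notin\widetilde C$, an infinite independent uniform sample almost surely has $\Delta_k>0$ for some $k$.

Let $B$ be the centered Gaussian process with covariance $\langle Jx,Jy\rangle$. Let $w(C)$ be the supremum of $\mathbb E\max_{y\in C'}B_y$ over finite $C'\subset C$. It depends only on the metric $d$, so a homothety of ratio $\theta>0$ multiplies it by $\theta^{p/2}$. Our two conditions are

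$$\textbf{(L)}\quad\widetilde C\cap\mathcal D=C\ \text{ for all closed }C\subset\mathcal D,\qquad\qquad\textbf{(G)}\quad w(\mathcal D)<\infty.$$

## 3. THE ESTIMATOR

A *filter* is a sequence of $L_m$-Lipschitz functions $r_m:[0,1]\to[0,1]$ with $r_m(0)=0$ and $r_m(\sigma)\to1$ for $\sigma>0$. Let $\mu_P$ and $T_P^c$ be the mean and covariance of $\Phi(X)$, and set

$$F_{P,m}(x)=\big|(I-r_m(T_P^c))(\Phi(x)-\mu_P)\big|.$$

By the spectral theorem, as $m\to\infty$ this converges to

$$F_C(x)=\operatorname{dist}\big(\Phi(x),\overline{\operatorname{aff}}\,\Phi(C)\big).$$

Hence $F_C(x)=0$ exactly when every $f\in\mathcal H$ that is constant on $C$ takes the same value at $x$.

With $P_n$ the empirical measure and $\widehat F_n=F_{P_n,m_n}$, the estimator is

$$\widehat C_n=\Big\{x\in\mathcal D:\widehat F_n(x)\le\max_i\widehat F_n(X_i)\Big\},\qquad m_n\to\infty,\quad L_{m_n}=O\Big(\frac{\sqrt n}{\ln n}\Big). \tag{2}$$

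If $K$ is separating on $\mathcal D$, then $\mathrm d_H(\widehat C_n,C)\to0$ almost surely for every $P$. This is Theorem 3 of Rudi et al. [1], in its version for compact metric spaces.

## 4. MAIN RESULTS

### 4.1. Spectral Characterization

**Theorem 1.** *Let $C\subset L_p$ be compact, convex and full. The set $\{x\in L_p:F_C(x)=0\}$ equals*

*(a) $C$, if $p>1$ and $w(C)<\infty$;*

*(b) $\widetilde C$, if $p=1$, or if $1<p<2$ and $w(C)=\infty$;*

*(c) $L_2$, if $p=2$ and $w(C)=\infty$.*

*Proof:* Proposition 2 gives (a), and Proposition 1 shows that the zero set in (b) lies in $\widetilde C$. Take $x_*\in\widetilde C$ in case (b). In case (c) take $x_*\in\operatorname{aff}C$, which suffices because this set is dense and $F_C$ is continuous. We must show that $F_C(x_*)=0$.

Replace $K$ by $(1+K)/2$, so that $\rho$ acquires an atom at zero and $\mathcal H$ contains the constants. It is now enough to prove $f(x_*)=0$ whenever $f$ vanishes on $C$ and $|f|\le1$. After a translation, $0\in C$. If $p<2$, we arrange that $0$ is the point given by Lemma 1(i) for $x_*$.

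Fix a countable set $\mathcal E\subset\operatorname{span}(C-C)$ as follows.

- If $p=2$, it consists of $x_*$ and an infinite orthonormal sequence.
- If $p<2$, it contains two sequences of test functions with values in $[0,1]$ for every closed dyadic cube $Q\subset\Omega$. The first is supported in $Q$ and tends to $1_Q$ almost everywhere. The second equals $1$ on $Q$, with supports shrinking to $Q$.

Each $e\in\mathcal E$ is parallel to a segment in $C$. Let $z_0$ be a convex combination, with positive weights, of all the midpoints of these segments. For $0<\epsilon<1/2$ set

$$E=\epsilon(z_0+C),\qquad A=(1-2\epsilon)C,\qquad x=(1-2\epsilon)x_*.$$

The span of any finite subset of $\mathcal E$ contains a neighborhood $N$ of zero with $z_0+2N/\epsilon\subset C$. For any two such neighborhoods, convexity gives

$$E+A+N+N'\subset C. \tag{3}$$

For $z\in E$ and $\theta\in\mathbb C$, define in the complexification of $\mathfrak F$

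$$\Gamma_z^\lambda(\theta)=e^{-\lambda((1-\theta)\|z\|^p+\theta\|z+x\|^p)}\operatorname{Exp}\Big(\sqrt{2\lambda}\big((1-\theta)Jz+\theta J(z+x)\big)\Big).$$

This curve joins $\Phi_\lambda(z)$ to $\Phi_\lambda(z+x)$, and $g_z^\lambda(\theta)=\langle\Gamma_z^\lambda(\theta),f_\lambda\rangle$ is entire.

If $p=1$, the measure $\rho$ has two atoms, so $\int g_z^\lambda\,d\rho$ is entire. By Proposition 3 with $\pi=\delta_z$, all its derivatives vanish at zero. Hence its value $f(z+x)$ at $\theta=1$ is zero. If $p>1$, then $w(E)=\infty$, and Proposition 4 gives the same conclusion. Letting $\epsilon\to0$ yields $f(x_*)=0$. ∎

### 4.2. The Separating Condition

**Theorem 2.** *Let $\mathcal D\subset L_p$ be compact, convex and full. The kernel (1) is separating on $\mathcal D$ if and only if at least one of the following holds:*

*(i) $p<2$ and $\mathcal D$ satisfies (L);*

*(ii) $p>1$ and $\mathcal D$ satisfies (G).*

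*Each condition is sufficient for an arbitrary compact $\mathcal D$.*

*Proof:* Sufficiency is given by Propositions 1 and 2. Suppose that (i) and (ii) both fail. If $p<2$, there are a closed $C'\subset\mathcal D$ and $x\in(\mathcal D\cap\widetilde{C'})\setminus C'$. Let $y_0\in C'$ be given by Lemma 1(i). If $p=2$, take any distinct $x,y_0\in\mathcal D$.

The compact convex set $C=\mathcal D\cap\mathsf B(y_0,\|x-y_0\|/2)$ contains a homothetic copy of $\mathcal D$. It is therefore full, and $w(C)=\infty$ if $p>1$. Moreover, $x\in\widetilde C$ if $p<2$. Theorem 1 gives $F_C(x)=0$, although $x\notin C$. ∎

### 4.3. Consistency

Let $\Omega=(0,1)^q$, $1<r<\infty$ and $s>q(1/r-1/p)_+$. Let $\mathcal D$ consist of the restrictions to $\Omega$ of the unit ball of the Bessel potential space $H^{s,r}(\mathbb R^q)$. It is compact in $L_p$. Set

$$s_*=\begin{cases}q/\max(p,r)&1\le p<2,\\ q/2&p=2.\end{cases}$$

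**Theorem 3.** *Fix $\gamma>0$, a filter, and a sequence $m_n$ as in (2).*

*(a) If $s>s_*$, then $K$ is separating on $\mathcal D$, and $\mathrm d_H(\widehat C_n,C)\to0$ almost surely for every $P$.*

*(b) If $s\le s_*$, then $K$ is not separating on $\mathcal D$, and for some $P$ we have $\limsup_n\mathrm d_H(\widehat C_n,C)>0$ almost surely.*

*Proof:* (a) If $sr>q$, the class is equicontinuous. Any sufficiently dense sample then distinguishes a member of $\mathcal D$ from a closed subset not containing it, so (L) holds.

The metric entropy of $\mathcal D$ in $L_p$ is $O(\eta^{-q/s})$ [19]. For the metric $d$ it is therefore $O(\eta^{-2q/(sp)})$. If $sp>q$, Dudley's entropy integral converges and (G) holds [17]. Apply Theorem 2.

(b) Let $\Omega_0$ be an open half of the cube. Let $\mathcal D_0\subset\mathcal D$ be the $L_p$-closure of the functions in $C_c^\infty(\Omega_0)$ of Sobolev norm at most one. It is full in $L_p(\Omega_0)$.

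If $sr\le q$, point evaluation is unbounded on $H^{s,r}$. After multiplying by fixed cut-offs, we can interpolate any values at finitely many distinct points by test functions of arbitrarily small norm. Thus $\mathcal D_0$ fails (L).

If $sp\le q$, take a sufficiently regular compactly supported orthogonal wavelet $\zeta$. At each of $M$ consecutive large levels $l$, choose $N_l\asymp2^{lq}$ translates with disjoint supports in $\Omega_0$. By the wavelet characterization of $H^{s,r}$ [20], all the functions

$$cM^{-1/2}\sum_l2^{-ls}\sum_i\pm\zeta(2^l\cdot-\,i)$$

lie in $\mathcal D_0$. Let $\pi$ be their uniform distribution. Two of them within $d$-distance $\eta_l=c(M^{-1/2}2^{-ls})^{p/2}$ differ in at most a quarter of the signs at level $l$. So a $d$-ball of this radius about any of them has mass at most $e^{-N_l/8}$. The majorizing measure theorem [17] gives

$$w(\mathcal D_0)\ge c\min_{z\in\operatorname{supp}\pi}\int_0^\infty\sqrt{-\ln\pi\{y:d(y,z)\le\eta\}}\,d\eta\ge cM^{1-p/4}.$$

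Hence $\mathcal D_0$ fails (G).

The proof of Theorem 2 now provides a compact $C_0\subset\mathcal D_0$ and $x_0\in\mathcal D_0\setminus C_0$ with $F_{C_0}(x_0)=0$. It remains to construct $P$.

Fix $y_0\in C_0$ and a nonzero $b\in\mathcal D$ vanishing on $\Omega_0$. Put $y_i=(1-1/i)y_0+b/i$ and $C_i=C_0\cup\{y_1,\dots,y_i\}$. Let $\iota$ be the isometry that changes the sign of a function outside $\Omega_0$. The functions $\Phi(y_i)-\Phi(\iota y_i)$ vanish on $C_0$. Their matrix of values at $y_1,\dots,y_i$ is half their Gram matrix. It is invertible because $K$, a mixture of Gaussian kernels on $\mathcal K$, is strictly positive definite. Therefore $d_i:=F_{C_{i-1}}(y_i)>0$.

Take $P^{(0)}$ with support $C_0$, and define

$$P^{(i)}=P^{(0)}+\sum_{l\le i}n_l^{-3/4}\big(\delta_{y_l}-P^{(0)}\big),\qquad P=\lim_iP^{(i)},$$

where $n_1\geq16$ and $n_{l+1}\ge16n_l$. The functional calculus of $r_m$ is $L_m$-Lipschitz in Hilbert–Schmidt norm [1]. Hence, whatever the later $n_l$ are,

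$$\mathbb E\sup_x\big|\widehat F_{n_i}(x)-F_{P^{(i-1)},m_{n_i}}(x)\big|\le(6L_{m_{n_i}}+1)\big(n_i^{-1/2}+4n_i^{-3/4}\big).$$

The right side tends to zero as $n_i\to\infty$. We can thus choose the $n_i$ inductively so that, with probability at least $1-2^{-i}$, the point $y_i$ is among the first $n_i$ observations and

$$\widehat F_{n_i}(y_i)>d_i/2>\widehat F_{n_i}(x_0).$$

By Borel–Cantelli, almost surely $x_0\in\widehat C_{n_i}$ for all large $i$. But $x_0$ lies outside the compact support $\bigcup_iC_i$ of $P$. ∎

## 5. DISCUSSION

The choice of norm can decide consistency. For images in the unit ball of $H^{1,r}$ on the square, with $r>2$, the estimator (2) is universally consistent for every $p<2$. For $p=2$ it is not, whatever the fixed value of $\gamma$.

The necessity part of Theorem 2 uses convexity and fullness. For a general class of this kind, we show that the limiting decision function vanishes outside some support. We prove inconsistency of the thresholded estimator only for Sobolev balls and the parameter choice (2). We do not obtain convergence rates.

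## APPENDIX

### A.1. Construction of Separating Functions

**Proposition 1.** *If $p<2$, $C$ is compact and $x\notin\widetilde C$, then $K$ separates $x$ from $C$.*

*Proof:* Translate so that $x=0$. For some $k$ and $\eta>0$, the set $G=\{\Delta_k>\eta\}$ has positive measure. Take an even $\chi\in C_c^\infty(-\eta,\eta)$ with $\chi(0)=1$. The function

$$\Xi(y)=\int_G\prod_{i\le k}\chi(y(u_i))\,du$$

vanishes on $C$ and is positive at zero.

Since $p<2$, we can represent $j(t)$ as $e^{ivt}-1$ in $L_2(c|v|^{-1-p}dv)$. Fourier inversion then gives $\chi(t)=1+\langle h,j(t)\rangle$ for some $h\in\mathcal V$. Consequently $\Xi(y)=\sum_{n\le k}\langle A_n,(Jy)^{\otimes n}\rangle$ with $A_n\in\mathcal K^{\otimes n}$.

Choose a compact $I\subset(0,\infty)$ with $\rho(I)>0$, and set $f_\lambda=1_I(\lambda)\bigoplus_n\sqrt{n!}\,(2\lambda)^{-n/2}A_n$. Its projection onto $\mathcal H$ is the function $\Xi(y)\int_Ie^{-\lambda\|y\|^p}d\rho$. ∎

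**Proposition 2.** *If $p>1$, $C$ is compact, $w(C)<\infty$ and $x\notin C$, then $K$ separates $x$ from $C$.*

*Proof:* Let $x=0$ and $\delta=d(0,C)$. Take a finite $C'\subset C$ and independent copies $B^0,\dots,B^k$ of $B$. Gordon's inequality [14] states that

$$\mathbb E\min_{y\in C'}\frac{\big(\sum_{i=1}^k(B_y^i)^2\big)^{1/2}}{|Jy|}\ge\frac k{\sqrt{k+1}}-\mathbb E\max_{y\in C'}\frac{B_y}{|Jy|}.$$

The last expectation is at most $w(C\cup\{0\})/\delta<\infty$. The minimum is a 1-Lipschitz function of a standard Gaussian vector, so its variance is at most one. Thus, for some $k$ independent of $C'$, with probability at least $3/4$,

$$\max_{1\le i\le k}|B_y^i|\ge\delta/2\quad\text{for all }y\in C'. \tag{4}$$

Independently, let $\Theta$ be uniform on $[1,2]$, and let $\eta_1,\dots,\eta_k$ be i.i.d. with finite variance and characteristic function supported in $(-\delta/2,\delta/2)$. Put

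$$\xi(y)=\sqrt{2\Theta}\Big(B_y^0+\sum_i\eta_iB_y^i\Big),\qquad W=1+\sum_i\eta_i^2.$$

Then $\mathbb Ee^{i\xi(y)-i\xi(y')}=\mathbb EK_{\Theta W}(y,y')$. The density of $\Theta W$ is at most $4\lambda^{-2}1_{\lambda\ge1}\mathbb EW$, so its law is at most $c\rho$.

For any coefficients $c_y$, the conditional mean of $1-\sum_{C'}c_ye^{i\xi(y)}$ given $B^1,\dots,B^k$ equals $1$ on the event (4). Hence

$$\frac34\le\mathbb E\Big|1-\sum_{C'}c_ye^{i\xi(y)}\Big|^2\le c\Big|\Phi(0)-\sum_{C'}c_y\Phi(y)\Big|^2.$$

So $\Phi(0)$ is outside the closed span of $\Phi(C)$. ∎

### A.2. Shattering

**Lemma 1.** *Let $C$ be compact and $x\in\widetilde C$.*

*(i) For some $y_0\in C$, the point $x$ is in the sampling hull of $C\cap\mathsf B(y_0,\eta)$ for every $\eta>0$.*

*(ii) Suppose that $C$ is convex and $y_0=0$. Given $\vartheta\in[0,1]^k$ and $\eta>0$, there is a measurable map $u\mapsto y_u\in C$ with finitely many values such that $\|y_u\|\le\eta$ and*

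$$\max_i|y_u(u_i)-\vartheta_ix(u_i)|\le\eta$$

*outside a subset of $\Omega^k$ of measure at most $\eta$.*

*Proof:* (i) Otherwise $C$ is a finite union of sets, each distinguished from $x$ by a finite sample with positive probability. Concatenating independent samples gives $x\notin\widetilde C$.

(ii) First let $\vartheta$ be the indicator of $I\subset\{1,\dots,k\}$. From a dense sequence in $C\cap\mathsf B(0,\eta')$, select the first function that fits $x$ within $\eta$ at $(u_i)_{i\in I}$. The choice does not depend on the other coordinates. By Markov's inequality, its absolute value at those coordinates is at most $\eta$, except on a set of measure $O((\eta'/\eta)^p)$. Take $\eta'$ small and truncate the sequence. A general $\vartheta$ is a convex combination of indicators. ∎

### A.3. Vanishing of the Derivatives

From now on we use the objects in the proof of Theorem 1. For a probability measure $\pi$, put $\kappa_\pi(\lambda)=\iint K_\lambda\,d\pi\,d\pi$. If a continuous family of vectors satisfies $|\langle\Gamma_z,\Gamma_{z'}\rangle|=K_\lambda(z,z')$, then inserting phases and applying Cauchy–Schwarz gives

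$$\int|\langle\Gamma_z,h\rangle|\,d\pi(z)\le|h|\,\kappa_\pi(\lambda)^{1/2}. \tag{5}$$

Call $\pi$ *$m$-diffuse* if $\pi(\mathsf B(y,\eta))\le c\eta^m$ for all $y$ and $\eta$. Since $p\le2$, this implies

$$\kappa_\pi(\lambda)\le c(1+\lambda)^{-m/2}. \tag{6}$$

Call $\pi$ *$k$-admissible* if it is carried by the convex hull of finitely many points of $E$ and, when $p>1$, is $5k$-diffuse.

Let $\psi(t)=p|t|^{p-1}\operatorname{sgn}t$. For a finite sum $h=\sum_\alpha c_\alpha\Phi(a_\alpha)$ and $(u,t)\in\Omega^k\times\mathbb R^k$, define

$$D^kh_\lambda(y;u,t)=\sum_\alpha c_\alpha K_\lambda(y,a_\alpha)\prod_{i\le k}\big(-\lambda\psi(t_i-a_\alpha(u_i))\big).$$

A *band* is a set $\mathbb S=\{(u,t)\in\Omega\times\mathbb R:|t|\le Z(u)\}$ with $1\le Z\in L_p$.

**Lemma 2.** *Let $p<2$. Fix a band $\mathbb S$, a $k$-admissible $\pi$, functions $\varphi_1,\dots,\varphi_k\in L_p$ and $R>0$. For $\rho$-almost every $\lambda$,*

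$$\int_{\mathbb S^k}\int\big|D^kh_\lambda(z+y_u+\tau\cdot\varphi;u,t)\big|\,d\pi(z)\,du\,dt\le c\,|h_\lambda|. \tag{7}$$

*The constant is uniform over $\lambda$, finite sums $h$, finitely valued measurable maps $u\mapsto y_u\in\mathsf B(0,R)$, and measurable maps $\tau=\tau(z,u,t)\in[-1,1]^k$.*

*Proof:* The squared norm of $\int\omega\,dj$ is $\int\omega^2$ if $p=1$. If $p>1$, it is

$$\frac{p(p-1)}2\iint\omega(t)\omega(t')|t-t'|^{p-2}\,dt\,dt'.$$

For $\omega$ supported in $[-Z,Z]$, both are at most $4Z^{p-1}\int\omega^2$. By duality there is a bounded operator $U:\mathcal K\to Y=L_2(\mathbb S,Z^{1-p}du\,dt)$ with

$$(UJa)(u,t)=\partial_t\langle j(a(u)),j(t)\rangle=\tfrac12\big(\psi(t)-\psi(t-a(u))\big).$$

Also $\psi\in Y$, and $Y^{\otimes k}$ embeds in $L_1(\mathbb S^k)$ by Cauchy–Schwarz.

Put $v_\alpha=\sqrt{2\lambda}Ja_\alpha$, $c'_\alpha=c_\alpha e^{-\lambda\|a_\alpha\|^p}$ and $\sigma^2=\lambda/(1+\lambda)$. Then

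$$D^kh_\lambda(y;u,t)=e^{\|y\|^p}\langle\Psi(u,t),\Phi_{\lambda+1}(y)\rangle,$$

where

$$\Psi=\sum_\alpha c'_\alpha\operatorname{Exp}(\sigma v_\alpha)\otimes\big(\sqrt{2\lambda}\,Uv_\alpha-\lambda\psi\big)^{\otimes k}.$$

Since $\binom{n+l}l\sigma^{2n}(1-\sigma^2)^l\le1$,

$$\Big|\sum_\alpha c'_\alpha\operatorname{Exp}(\sigma v_\alpha)\otimes v_\alpha^{\otimes l}\Big|^2=\sum_n\frac{\sigma^{2n}}{n!}\Big|\sum_\alpha c'_\alpha v_\alpha^{\otimes(n+l)}\Big|^2\le l!\,(1+\lambda)^l|h_\lambda|^2.$$

Expanding the tensor power in $\Psi$ therefore gives $\int_{\mathbb S^k}|\Psi|\le c(1+\lambda)^k|h_\lambda|$. This proves (7) for $p=1$, where $\lambda$ is bounded.

For $p>1$, fix $(u,t)$. Covering $[-1,1]^k$ by $O(\eta^{-k})$ cubes of side $\eta$ shows that the image of $\pi$ under $z\mapsto z+y_u+\tau\cdot\varphi$ is $4k$-diffuse, with a uniform constant. By (5) and (6), integration in $z$ gains the factor $c(1+\lambda)^{-k}$. ∎

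**Proposition 3.** *For every $k\ge0$ and every $k$-admissible $\pi$,*

$$\int\!\!\int(g_z^\lambda)^{(k)}(0)\,d\pi(z)\,d\rho(\lambda)=0. \tag{8}$$

*Proof:* For $k=0$ this follows from $E\subset C$. Let $k\geq1$, and first suppose that $p<2$. We show that the left side, as a functional of $f$, belongs to $\mathcal M=\overline{\operatorname{span}}\,\Phi(C)$.

Each functional below integrates $D^kh_\lambda$ against a bounded weight on a band, so by (7) it defines an element of $\mathcal H$. In each passage to the limit the band and the bound on the weight are fixed, so the functionals are uniformly bounded.

They also converge on every $h=\Phi(a)$. For fixed $\lambda$ this is dominated convergence, since $\psi$ is continuous away from zero and $(Z+|a|)^{p-1}$ is integrable on $\mathbb S$. The integral in $\lambda$ is dominated by (7). All the limits below are therefore weak limits in $\mathcal H$, and they preserve $\mathcal M$.

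*Step 1.* Fix disjoint closed dyadic cubes $Q_1,\dots,Q_k\subset\Omega$ and set $Q=\prod_iQ_i$. Choose $\varphi_i\in\mathcal E$ equal to $1$ on $Q_i$ and to $0$ on the other cubes. Let $\beta$ be a bounded probability density on $[-1,1]^k$, with support so small that $\tau\cdot\varphi$ lies in a neighborhood $N$ as in (3).

Write $z(u)=(z(u_i))_i$. For bounded $\chi$ on $Q$, set

$$\Lambda(y,\chi)h=\int\chi(u)\beta(\tau)\,D^kh_\lambda\big(z+y+\tau\cdot\varphi;\,u,\,z(u)+y(u)+\tau\big)\,d\tau\,du\,d\pi\,d\rho.$$

Let $y\in A$, and let $e_i\in\mathcal E$ be supported in $Q_i$. Consider the mixed difference quotient, over $\varsigma\in[0,\eta]^k$, of

$$\varsigma\longmapsto\int\beta(\tau)\,h(z+y+\tau\cdot\varphi+\varsigma\cdot e)\,d\tau\,d\pi.$$

For small $\eta$, this functional is in $\mathcal M$ by (3). Because the $e_i$ have disjoint supports, each $K_\lambda(\cdot,a)$ factors into absolutely continuous functions of the separate $\varsigma_i$. So the quotient is the average of $\Lambda(y+\varsigma\cdot e,\bigotimes_ie_i)$ over $[0,\eta]^k$.

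Letting $\eta\to0$ gives $\Lambda(y,\bigotimes_ie_i)\in\mathcal M$. By linearity and bounded almost everywhere approximation, $\Lambda(y,\chi)\in\mathcal M$ for all $y\in A$ and all bounded measurable $\chi$.

*Step 2.* Fix $\vartheta\in[0,1]^k$, and apply Lemma 1(ii) to $A$ and $x$ with $\eta=2^{-n}$. Restrict $\chi$ to the non-exceptional set, and sum the functionals of Step 1 over the sets where $y_u$ is constant. All the relevant heights lie in one band.

As $n\to\infty$, the function $y_u$ tends to zero in $L_p$, while its value at $u_i$ tends to $\vartheta_ix(u_i)$. Hence $\mathcal M$ contains

$$h\longmapsto\int\chi(u)\beta(\tau)\,D^kh_\lambda\big(z+\tau\cdot\varphi;\,u,\,(z(u_i)+\vartheta_ix(u_i)+\tau_i)_i\big)\,d\tau\,du\,d\pi\,d\rho.$$

*Step 3.* Take $\chi(u)=\prod_ix(u_i)1_{\{|x(u_i)|\le R\}}$ and integrate over $\vartheta$. This produces oriented integrals in $t_i$ from $z(u_i)+\tau_i$ to $z(u_i)+x(u_i)+\tau_i$. By (7) applied for each fixed $\tau$, the result is bounded independently of $\beta$ and $R$.

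Let $\beta$ concentrate at zero and let $R\to\infty$. The $\varphi_i$ then disappear. Sum over countably many products $Q$ that tile $\Omega^k$ up to a null set. We obtain an element of $\mathcal M$ whose value at $h=\Phi(a)$ is

$$\int\!\!\int K_\lambda(z,a)\,(-\lambda)^k\big(\|z+x-a\|^p-\|z-a\|^p\big)^k\,d\pi\,d\rho.$$

Since $\langle\Gamma_z^\lambda(\theta),\Phi_\lambda(a)\rangle=K_\lambda(z,a)^{1-\theta}K_\lambda(z+x,a)^\theta$, this is the functional in (8). By (7) the identification extends to all of $\mathcal H$, and $f\perp\mathcal M$ proves the claim.

Now let $p=2$. For real $\theta$ we have $\Gamma_z^\lambda(\theta)=e^{-\lambda\theta(1-\theta)\|x\|^2}\Phi_\lambda(z+\theta x)$. So it suffices to prove that

$$\int\!\!\int\lambda^l\,\partial_x^m\langle f_\lambda,\Phi_\lambda(z)\rangle\,d\pi\,d\rho=0\qquad(l+m\le k). \tag{9}$$

Represent $\Phi_\lambda(y)$ as the random variable $e^{i\sqrt{2\lambda}B_y}$, which gives the same inner products. The variable $\int\Phi_\lambda\,d\pi$ is bounded by one. By (6), its $L_{5/2}$ norm is at most $c(1+\lambda)^{-k}$.

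Hölder's inequality therefore lets us differentiate $v\mapsto\int f(z+v)\,d\pi$ under the integrals up to order $2k$. By (3), its derivatives at zero in directions from $\mathcal E$ vanish. Apply $\partial_x^m(n^{-1}\sum_{i\le n}\partial_{e_i}^2)^l$ with orthonormal $e_i\in\mathcal E$. Since $n^{-1}\sum_{i\le n}B_{e_i}^2\to1$ in all moments, the limit $n\to\infty$ gives (9). ∎

### A.4. From Derivatives to Values

Let $p>1$. A dilation, which only changes $\gamma$, lets us assume that $\|x\|\le1$ and that $E$ has $d$-diameter at most one. In this subsection, balls and separation refer to $d$ unless stated otherwise. Write

$$g_z^\lambda(\theta)=\sum_{n\ge0}a_n^\lambda(z)(1-2\theta)^n,\qquad a_n(z)=\int a_n^\lambda(z)\,d\rho.$$

Let $N_\lambda$ be a Poisson variable with mean $\lambda\|x\|^p/2$. Note that $\mathbb Ee^{N_\lambda}\le e^\lambda$.

**Lemma 3.** *For every nonnegative sequence $\omega$ and every probability measure $\pi$ on $E$,*

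$$\sum_n\omega(n)|a_n^\lambda(z)|\le|f_\lambda|\big(\mathbb E\,\omega(N_\lambda)^2\big)^{1/2},\qquad\int|a_n^\lambda|\,d\pi\le|f_\lambda|\,\kappa_\pi(\lambda)^{1/2}.$$

*Proof:* With $\theta_0=1-\theta$ and $\theta_1=\theta$, a direct computation gives

$$\langle\Gamma_z^\lambda(\theta),\Gamma_{z'}^\lambda(\theta')\rangle=\exp\Big(-\lambda\sum_{\alpha,\alpha'\in\{0,1\}}\theta_\alpha\overline{\theta'_{\alpha'}}\,\|z-z'+(\alpha-\alpha')x\|^p\Big).$$

For $z=z'$ this equals $\mathbb E\big[((1-2\theta)\overline{(1-2\theta')})^{N_\lambda}\big]$. So the coefficients of $\Gamma_z^\lambda$ in powers of $1-2\theta$ are orthogonal, with squared norms $\mathbb P[N_\lambda=n]$. Bessel's inequality gives the first bound.

If $\theta=\theta'$ and $|1-2\theta|=1$, then $|\theta_0|^2+|\theta_1|^2=1$ and $\theta_0\overline{\theta_1}$ is imaginary. The inner product then has modulus $K_\lambda(z,z')$. Cauchy's formula and (5) give the second bound. ∎

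In particular, $\sum_n|a_n(z)|\le1$ and $\sum_n(-1)^na_n(z)=f(z+x)$. Define

$$V_\pi(t)=\sum_n\cos(t\sqrt n)\int a_n\,d\pi.$$

Below, $H$ is a sufficiently large power of $16$ and $1/H\le\delta\le1$. Call $z$ *$(H,\delta)$-rough* if

$$\sum_{n>64H/\delta^2}|a_n(z)|>e^{-H}.$$

**Lemma 4.** *A $\delta$-separated set of $(H,\delta)$-rough points has fewer than $e^{32H}$ elements.*

*Proof:* Suppose otherwise. Let $\pi$ be uniform on such a set, and put $S^2=64H/\delta^2$. We use Lemma 3 to bound the $\pi$-average of the tail in three parts.

- The terms with $n>e^{12H}$ contribute at most $ce^{-2H}$, because $\int\mathbb EN_\lambda^{1/3}d\rho<\infty$.
- The terms with $n>S^2$ and $\lambda\le S^2/2$ contribute at most $e^{-S^2/4}\le e^{-16H}$.
- For $\lambda>S^2/2$ we have $\kappa_\pi(\lambda)\le2e^{-32H}$. So the remaining terms contribute at most $\sqrt2e^{-4H}$.

For large $H$ the total is less than $e^{-H}$, a contradiction. ∎

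**Lemma 5.** *Suppose that the ball of radius $\delta$ about $z$ in $E$ contains $M\ge2^{39H}$ points that are $\delta/32$-separated. Then it carries a probability measure $\pi$ with $|V_\pi|\le e^{-H}$ on $[0,c_1\delta\sqrt H]$, where $c_1>0$ is absolute.*

*Proof:* Put $\eta=2^{-13}$. Let $\pi$ be the law of $(1-\eta)\sum_{i\ge0}\eta^iY_i$, where the $Y_i$ are independent and uniform on the $M$ points.

In the $L_p$ norm, these points lie in a ball of radius $\delta^{2/p}$ and are $8\eta\delta^{2/p}$-separated. Two sums that first differ at index $i$ are therefore at norm distance at least $\eta^{i+1}\delta^{2/p}$. Since $M\ge\eta^{-3H}$, the measure $\pi$ is $3H$-diffuse, and

$$\iint d^{-2H-4}\,d\pi\,d\pi\le\sum_{i\geq0}M^{-i}(\eta^{i+1}\delta)^{-2H-4}\le2(\eta\delta)^{-2H-4}.$$

It follows that $(2\lambda)^{H+2}\kappa_\pi(\lambda)\le2\big((H+2)/(\eta\delta)^2\big)^{H+2}$. Moreover,

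$$\mathbb E\big[N_\lambda^H1_{\{N_\lambda>2\lambda\}}\big]\le H^H\,\mathbb Ee^{N_\lambda-\lambda}\le H^H.$$

Use the second bound of Lemma 3 for $n\le2\lambda$ and the first for $n>2\lambda$. Since $\delta\ge1/H$, we obtain

$$\int\!\!\int\sum_nn^{H/2}|a_n^\lambda|\,d\pi\,d\rho\le(c\sqrt H/\delta)^H,$$

with $c$ absolute.

By Proposition 3, the factorial moments of the sequence $\int a_n\,d\pi$ of order less than $H/2$ vanish. Hence so do the derivatives of $V_\pi$ at zero of order less than $H$. Taylor's formula gives $|V_\pi(t)|\le\big(ect/(\delta\sqrt H)\big)^H$. ∎

We may assume that $c_1\le e^{-5}/128$.

**Lemma 6.** *Let $\pi$ be carried by points that are not $(H,\delta)$-rough, and suppose that $|V_\pi|\le e^{-H}$ on $[0,g]$. Then $|V_\pi|\le e^{-H/16}$ on $[0,g+\ell]$, where $\ell=\min(g,c_1\delta\sqrt H)$.*

*Proof:* Put $m=H/16$ and $S=8\sqrt H/\delta$. Let $\Pi$ be the Taylor polynomial at $g$, of degree $m-1$, of the part of $V_\pi$ with $\sqrt n\le S$. On $[g-\ell,g+\ell]$,

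$$|V_\pi-\Pi|\le(eS\ell/m)^m+e^{-H}\le2e^{-4m}.$$

Thus $|\Pi|\le3e^{-4m}$ on the left half of this interval. Chebyshev's inequality for polynomials gives $|\Pi|\le3\cdot6^{m-1}e^{-4m}$ on the right half. There $|V_\pi|\le6^me^{-4m}\le e^{-m}$. ∎

**Proposition 4.** *If $p>1$ and $w(E)=\infty$, then $f(z+x)=0$ for every $z\in E$.*

*Proof:* We show that all the $a_n(z)$ vanish. Otherwise, for some $v>0$, the continuous function $\sum_ne^{-vn/2}a_n(z)$ is nonzero at some point. Replace $E$ by a small homothetic copy about that point, and change the sign of $f$ if needed. We may then assume that this function is at least $2\eta>0$ on $E$, while still $w(E)=\infty$.

If $G$ is standard normal, it follows that $\mathbb EV_\pi(\sqrt v\,G)\ge2\eta$ for every $\pi$ on $E$. Since $V_\pi$ is even and bounded by one, there is $g_0<\infty$ such that

$$|V_\pi|\le\eta\ \text{ on }[0,g]\quad\Longrightarrow\quad g\le g_0. \tag{10}$$

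*Step 1: the nets.* Put $H_l=16^l$. Choose $l_0$ so that the preceding lemmas apply for $l>l_0$ and $e^{-H_{l_0}}\le\eta$. Let $E_{l_0}$ be a single point of $E$. To obtain $E_l$ from $E_{l-1}$, add the following points for each dyadic $\delta\in[1/H_l,1]$:

- a maximal $\delta$-separated set of $(H_l,\delta)$-rough points;
- for each $y\in E_{l-1}$, a maximal $\delta/16$-separated subset of the ball of radius $\delta$ about $y$ in $E$, provided that it has at most $2^{39H_l}$ elements.

By Lemma 4, $\ln\#E_l\le c\,16^l$. The generic chaining bound [17] gives

$$w(E)\le c\sup_{z\in E}\sum_{l\ge l_0}4^l\,d(z,E_l). \tag{11}$$

*Step 2: active levels.* Fix $z$ and write $d_l=d(z,E_l)$. Call $l>l_0$ *active* if $d_l>d_{l-1}/8$ and $d_l\ge4/H_l$. At any other level, $4^ld_l\le\frac12\,4^{l-1}d_{l-1}+4^{1-l}$. Hence

$$\sum_{l\ge l_0}4^ld_l\le c+2\sum_{l\text{ active}}4^ld_l. \tag{12}$$

For active $l$, let $\delta_l$ be the dyadic number in $[d_l/4,d_l/2)$, and let $O_l$ be the ball of radius $\delta_l$ about $z$ in $E$. These balls decrease with $l$. By the first kind of net, $O_l$ contains no $(H_l,\delta_l)$-rough point.

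Let $y\in E_{l-1}$ be nearest to $z$, and let $\delta$ be the least dyadic number with $\delta\ge d_{l-1}$. The net of the second kind for $(y,\delta)$ was not added, since otherwise $d_l\le\delta/16<d_{l-1}/8$. So more than $2^{39H_l}$ points of $E$ within distance $2\delta$ of $z$ are $\delta/16$-separated. By convexity, a homothety about $z$ maps them to $\delta_l/32$-separated points of $O_l$. Lemma 5 therefore applies to $O_l$.

*Step 3: propagation.* Put $\ell_l=c_1\delta_l4^l$. Say that $g$ is *attained at level $l$* if some probability measure $\pi$ on $O_l$ has $|V_\pi|\le e^{-H_l/16}$ on $[0,g]$.

By Lemma 5, $\ell_l$ is attained at each active level $l$. If $g$ is attained at a later active level, Lemma 6 shows that $g+\min(g,\ell_l)$ is attained at level $l$. Furthermore,

$$\max\{\ell_l,\ g+\min(g,\ell_l)\}\ge g+\ell_l/2.$$

By backward induction over any finite set of active levels, half the sum of their $\ell_l$ is attained at the first of them. Now (10) gives $\sum_{l\text{ active}}\ell_l\le2g_0$, uniformly in $z$. By (11) and (12), $w(E)<\infty$, a contradiction. ∎

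## REFERENCES

1. Rudi A, De Vito E, Verri A, Odone F. Regularized kernel algorithms for support estimation. *Front Appl Math Stat.* (2017) **3**:23.
2. De Vito E, Rosasco L, Toigo A. Learning sets with separating kernels. *Appl Comput Harmon Anal.* (2014) **37**:185–217.
3. Hoffmann H. Kernel PCA for novelty detection. *Pattern Recognit.* (2007) **40**:863–74.
4. Bretagnolle J, Dacunha-Castelle D, Krivine JL. Lois stables et espaces $L^p$. *Ann Inst H Poincaré B* (1966) **2**:231–59.
5. Christmann A, Steinwart I. Universal kernels on non-standard input spaces. In: *Advances in Neural Information Processing Systems 23* (2010).
6. Ziegel J, Ginsbourger D, Dümbgen L. Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. arXiv:2206.07588 (2022).
7. Lévy P. *Processus Stochastiques et Mouvement Brownien.* 2nd ed. Paris: Gauthier-Villars (1965).
8. Cartier P. Introduction à l'étude des mouvements browniens à plusieurs paramètres. In: *Séminaire de Probabilités V.* Berlin: Springer (1971).
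9. Berman SM. Isotropic Gaussian processes on the Hilbert sphere. *Ann Probab.* (1980) **8**:1093–106.
10. Bretagnolle J, Dacunha-Castelle D. Le déterminisme des fonctions laplaciennes sur certains espaces de suites. *Ann Inst H Poincaré B* (1969) **5**:1–12.
11. Parthasarathy KR, Sunder VS. Exponentials of indicator functions are total in the boson Fock space $\Gamma(L^2[0,1])$. In: *Quantum Probability Communications X.* Singapore: World Scientific (1998).
12. Vidyasagar M. *Learning and Generalisation.* 2nd ed. London: Springer (2003).
13. Talagrand M. The Glivenko–Cantelli problem. *Ann Probab.* (1987) **15**:837–70.
14. Gordon Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: *Geometric Aspects of Functional Analysis.* Berlin: Springer (1988). p. 84–106.
15. Bang T. The theory of metric spaces applied to infinitely differentiable functions. *Math Scand.* (1953) **1**:137–52.
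16. Koosis P. *The Logarithmic Integral I.* Cambridge: Cambridge University Press (1988).
17. Talagrand M. *Upper and Lower Bounds for Stochastic Processes.* 2nd ed. Cham: Springer (2021).
18. Zolotarev VM. *One-Dimensional Stable Distributions.* Providence, RI: American Mathematical Society (1986).
19. Edmunds DE, Triebel H. *Function Spaces, Entropy Numbers, Differential Operators.* Cambridge: Cambridge University Press (1996).
20. Meyer Y. *Wavelets and Operators.* Cambridge: Cambridge University Press (1992).
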